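# Regression with Latent Dynamic Factors and Endogenous Explanatory Variables: Identification and Optimal Estimation without External Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies a $p$-dimensional time series that is the sum of a regression on $m$ observed variables, $r$ latent dynamic factors, and a white noise with unknown covariance matrix. The regressors may be correlated with the factors, in which case existing methods for this model require external instruments. When factors and noise are uncorrelated at all lags, we show that the coefficient matrix is identified without such instruments if and only if every linear combination of the regressors responds to past noise from outside the loading space. For a vector autoregression this is Kalman's controllability condition. It holds for almost all coefficients, even with $p-1$ hidden factors whose dynamics are nonparametric. For Gaussian data we determine the minimax rate of estimation up to constants, with no restriction on $p/T$, and attain it by a spectral method. If the factors and the noise have leading eigenvalues of orders $p^{1-\delta_1}$ and $p^{1-\delta_2}$, endogeneity leaves the rate unchanged for all $(p,T)$ exactly when $\delta_2\le\delta_1+1/2$. Prominent noise therefore makes the problem easier.

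## 1 Introduction

Large collections of time series usually come with variables that are thought to drive them. Valuation ratios accompany asset returns, prices accompany regional sales, and policy measures accompany counts of infections. The analyst wants to know how the responses react to these variables. But the list of drivers is never complete, and the omitted ones tend to be persistent and to move with the recorded ones.

Factor models are the usual way to account for omitted drivers; see Bai and Ng (2002), Lam et al. (2011) and Gao and Tsay (2022). Gao and Tsay (2024) combine a regression on many variables with dynamic factors and a white noise whose covariance matrix has diverging eigenvalues. They take the regressors to be uncorrelated with the factors, and refer to instrumental variables otherwise. This assumption generally fails for lagged responses, one of the choices of regressors that they propose. Chang et al. (2015) show that the loading space can still be estimated under endogeneity, and recover the coefficients with external instruments. Such instruments are seldom available.

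The goal of this paper is to determine when, and how accurately, the coefficients can be estimated from the responses and regressors alone. Our starting point is the white noise part of the residuals, which the above methods isolate and then discard. This part is unaffected by the bias of least squares, and its lags are uncorrelated with the regression error. If the regressors react to past outcomes, as prices and policies do, these lags are instruments.

Related ideas appear in several literatures. Residuals serve as instruments in Hausman and Taylor (1983) and in the granular instruments of Gabaix and Koijen (2024) and Banafti and Lee (2022). Those methods restrict the contemporaneous covariances of the shocks, whereas our identification argument does not. For a first-order autoregression with hidden components that are themselves autoregressive, Geiger et al. (2015) identify the coefficients from independent non-Gaussian shocks. From second moments, when the observed series do not affect the hidden ones, they narrow the coefficients to $\binom{2p}{p}$ candidates. Thams et al. (2024) use an observed instrument series. Hochsprung et al. (2025) need none, and give sufficient conditions based on a known graph, autoregressive latent series and a diagonal noise covariance.

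The paper makes three contributions. First, we give a necessary and sufficient condition for identification that involves no sparsity, non-Gaussianity or model for the factors. Second, we construct an affine equivariant estimator that has the least squares rate while the numbers of series, regressors and factors all grow. Third, we find the minimax rate for arbitrarily large $p$, as a function of the strengths of the factors, the noise and the feedback. To our knowledge these results are new.

Section 2 presents the model and the estimators, Section 3 the theory, Section 4 two examples, and Section 5 concluding remarks. Proofs are in the Appendix. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\sigma_k$ for the $k$th largest singular value, and $\mathcal M$ for a column space. For a series $a_t$, let $\Sigma_a(j)=\mathrm{Cov}(a_t,a_{t-j})$ and $\Sigma_a=\Sigma_a(0)$. The number of lags $K\ge1$ is fixed, and $[H_j]$ stands for $[H_1,\dots,H_K]$.

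## 2 Models and Methodology

### 2.1 Setting

We observe $y_t\in R^p$ and $z_t\in R^m$ for $t=1,\dots,T$, where
$$y_t=Bz_t+\eta_t,\qquad \eta_t=L_1f_t+e_t. \tag{2.1}$$
The process $\xi_t=(z_t',f_t',e_t')'$ is weakly stationary with mean zero. The matrix $L_1$ is $p\times r$ of rank $r$, and $(y_t',z_t')'$ has a nonsingular covariance matrix. We assume throughout that
$$\mathrm{Cov}(e_t,e_s)=0\ \ (s\ne t),\qquad \mathrm{Cov}(e_t,f_s)=0\ \ (\text{all }s),\qquad \mathrm{Cov}(e_t,z_s)=0\ \ (s\le t). \tag{2.2}$$
Thus $z_t$ may be correlated with the factors at every date and with past noise. In Gao and Tsay (2024), $e_t=L_2\varepsilon_t$ with $[L_1,L_2]$ nonsingular, and the middle condition is their case $\kappa_{\max}=0$. Remark 1 shows that a restriction of this kind is unavoidable.

Let $\Gamma=\mathrm{Cov}(f_t,z_t)\Sigma_z^{-1}$ and $h_t=f_t-\Gamma z_t$. As noted by Chang et al. (2015), the population least squares coefficient and residual are
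$$\Pi=B+\Delta,\qquad \Delta=L_1\Gamma,\qquad u_t=y_t-\Pi z_t=L_1h_t+e_t. \tag{2.3}$$
Let $U_1$ be an orthonormal basis of $\mathcal M(L_1)^\perp$. Then $U_1'u_t=U_1'e_t$, and (2.2) gives
$$\mathrm{Cov}(y_t,u_{t-j})U_1=B\,\mathrm{Cov}(z_t,u_{t-j})U_1,\qquad j\ge1. \tag{2.4}$$
Put $F_j=\mathrm{Cov}(z_t,e_{t-j})$, so that the right side of (2.4) is $BF_jU_1$. We call $\mathcal F=[F_1U_1,F_2U_1,\dots]$ the *feedback matrix*.

### 2.2 Estimation

In any stretch of data, $\langle a_t,b_t\rangle$ denotes the average of $a_tb_t'$ over all dates except the first and last $K$. Set
$$\hat\Sigma_z=\langle z_t,z_t\rangle,\quad \hat\Pi=\langle y_t,z_t\rangle\hat\Sigma_z^{-1},\quad \hat u_t=y_t-\hat\Pi z_t,\quad \hat\Sigma_u(j)=\langle\hat u_t,\hat u_{t-j}\rangle,\quad \hat\Sigma_u=\hat\Sigma_u(0).$$

#### 2.2.1 Estimation When the Dimension Is Below the Sample Size

For the standardized series $\bar u_t=\Sigma_u^{-1/2}u_t$ and $\bar z_t=\Sigma_z^{-1/2}z_t$, define
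$$S_j=E\bar u_t\bar u_{t-j}',\qquad R_j=E\bar z_t\bar u_{t-j}',\qquad G=\big[\,[S_j],\ [E\bar u_t\bar z_{t-j}']\,\big].$$
Let $\hat S_j,\hat R_j,\hat G$ be the sample versions, computed from $\hat\Sigma_u^{-1/2}\hat u_t$ and $\hat\Sigma_z^{-1/2}z_t$. The matrix $\hat G\hat G'$ is a standardized analogue of the one used by Lam et al. (2011).

For $0\le k<p$, let $\hat P_k$ project onto the eigenvectors of $\hat G\hat G'$ with the $p-k$ smallest eigenvalues. With $\tau=\sqrt{(p+m)/T}$, choose $\hat k$ to minimize
$$q_k=\frac{\sigma_{k+1}(\hat G)+\tau}{\sigma_m([\hat R_j\hat P_k])}.$$
The numerator measures the serial dependence left in the candidate instruments, and the denominator measures their strength. With $+$ denoting the Moore–Penrose inverse, the estimator is
$$\tilde B=\hat\Pi+\hat\Sigma_u^{1/2}\,[\hat S_j\hat P_{\hat k}]\,[\hat R_j\hat P_{\hat k}]^{+}\,\hat\Sigma_z^{-1/2}. \tag{2.5}$$
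Its only tuning parameter is $K$.

#### 2.2.2 Estimation in Any Dimension

Fixed linear combinations of $y_t$ again follow a model of the form (2.1)–(2.2). We may therefore reduce the dimension along noisy estimated directions and apply (2.5) afterwards. Errors in these directions weaken the instruments but do not invalidate them.

We split the sample, in the spirit of Angrist and Krueger (1995). Form five consecutive stretches of length $\lfloor T/5\rfloor$, and call the first, third and fifth Blocks 1, 2 and 3. The constants $C_0$ and $C_1$ below are specified in Section 3.

*Step 1 (Block 1).* Let $\ell=C_1p/T$ and $\hat W=(\hat\Sigma_u+\ell I)^{-1/2}$. Let $\hat r$ be the number of singular values of $[\hat W\hat\Sigma_u(j)\hat W]$ above $1/(4C_0)$. Collect the corresponding left and right singular vectors in $X$ and $(Y_1',\dots,Y_K')'$. Set $\hat U=\hat WX$ and $\hat V_j=\hat WY_j$.

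*Step 2 (Block 2).* Compute $\hat\Pi$ and
$$\hat A_0=\sum_{j=1}^K\hat\Sigma_u(j)\hat V_j,\qquad \hat A_j=\langle\hat u_t,z_{t+j}\rangle\quad(1\le j\le K).$$
Let $V$ be an orthonormal basis for the columns of $\hat U,\hat V_1,\dots,\hat V_K,\hat A_0,\dots,\hat A_K$.

*Step 3 (Block 3).* Apply (2.5) to $(V'y_t,z_t)$ to obtain $\tilde B_V$. With $\hat\Pi$ from Step 2, let $\hat D$ be $\hat U'(\hat\Pi-V\tilde B_V)$ with its singular values capped at $2C_0$. The estimator is
$$\hat B=\hat\Pi-\hat A_0(\hat U'\hat A_0)^{-1}\hat D, \tag{2.6}$$
and $\hat B=\hat\Pi$ if $\hat r=0$. The oblique projection in (2.6) is modeled on the projected PCA of Gao and Tsay (2022).

## 3 Theoretical Properties

Let $\mathcal H_t=\{z_s,y_{s-1}:s\le t\}$ and $W_a=(\Sigma_u+aI)^{-1/2}$. Fix a constant $C_0\ge200$.

**Assumption 1.** There is no $a\ne0$ for which $a'f_t$ is uncorrelated with $\mathcal H_t$.

**Assumption 2.** The process $\xi_t$ is Gaussian. Linear functions of $\{\xi_s:s\le t\}$ and of $\{\xi_s:s\ge t+k\}$ have correlation at most $C_0e^{-k/C_0}$. Moreover, $\Sigma_\eta\preceq C_0\Sigma_u$.

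**Assumption 3.** $C_0^{-1}I\preceq\Sigma_z\preceq C_0I$, $\Sigma_f=I$ and $1\le r\le C_0m$. For some $\alpha\in[1,p/r]$,
$$\|L_1\|^2\le C_0\alpha,\qquad \sigma_r([W_\alpha\Sigma_u(j)W_\alpha])\ge1/C_0.$$

**Assumption 4.** For some $\beta\in[1,p/m]$,
$$\|\Sigma_e\|\le C_0\beta,\qquad \mathrm{tr}\,\Sigma_e\le C_0p,\qquad \mathrm{tr}\,\Sigma_e^2\le C_0(p+m\beta^2).$$

**Assumption 5.** $\sigma_m^2([F_jU_1])\ge\kappa^2\beta/C_0$ for some $\kappa\in(0,1]$.

Assumption 1 follows from the usual requirement that every combination of the factors be correlated with past factors. The decay in Assumption 2 is geometric strong mixing (Kolmogorov and Rozanov, 1960), and its last part says that no combination of the errors is almost a linear function of $z_t$. Assumption 3 says that the factors have strength $\alpha$, remain serially dependent after the regression, and are not masked by the spikes of the noise. Assumption 4 allows $O(m)$ spikes of order $\beta$. In Gao and Tsay (2024), $\alpha\asymp p^{1-\delta_1}$ and $\beta\asymp p^{1-\delta_2}$. In Assumption 5, $\kappa$ measures the correlation between the regressors and the lagged prominent shocks.

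A *representation* is a tuple $(B,L_1,f_t,e_t)$ satisfying (2.1), (2.2) and Assumption 1. A *rival* is a representation, with at most $r$ factors, of a process that has the same autocovariances as $(y_t,z_t)$. We call $B$ *identified* if every rival has the coefficient matrix $B$.

**Theorem 1.** *Let Assumption 1 hold and $r\ge1$.*

*(i) If $\mathrm{rank}\,\mathcal F=m$, then $B$ is identified, and every rival has $r$ factors and the loading space $\mathcal M(L_1)$.*

*(ii) If $\mathrm{rank}\,\mathcal F<m$, then $B$ is not identified, even from the law of the process.*

*(iii) If Assumption 1 holds with $h_t$ in place of $f_t$, the coefficient matrices of the rivals form exactly the set $\{B+L_1\Theta:\Theta\mathcal F=0\}$.*

**Corollary 1.** *Let $z_t=(y_{t-1}',\dots,y_{t-q}')'$, let $B=[\Phi_1,\dots,\Phi_q]$ be stable, and let Assumption 1 hold with $1\le r<p$. Then $B$ is identified if and only if*
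$$\mathrm{rank}\,[\lambda^qI-\lambda^{q-1}\Phi_1-\dots-\Phi_q,\ \ \Sigma_eU_1]=p\quad\text{for all }\lambda\in\mathbb C. \tag{3.1}$$
*For any given $L_1$ and $\Sigma_e$, this holds for Lebesgue-almost every stable $B$.*

**Remark 1.** (i) Suppose the factors may respond to past noise, so that $\mathrm{Cov}(f_t,e_{t-j})=0$ is required only for $j\le0$ and for $j$ in a known set $\mathcal J$. Theorem 1 and its proof remain valid with $\mathcal F$ restricted to the lags in $\mathcal J$. In particular, $B$ is never identified when $\mathcal J$ is empty.

(ii) In the model of Gao and Tsay (2024), $\Sigma_eU_1$ in (3.1) can be replaced by $L_2$. Compared with Theorem 3 of Geiger et al. (2015), the corollary gives one candidate in place of $\binom{2p}{p}$ and needs no model for the hidden process. Their theorem does allow $r=p$ and correlation between hidden and observed innovations.

We turn to estimation. Let $\rho_0=\sigma_r(G)$, and let $\kappa_0$ be the $m$th canonical correlation between $z_t$ and $(U_1'e_{t-1},\dots,U_1'e_{t-K})$.

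**Theorem 2.** *Let Assumption 2 hold and $\epsilon\in(0,1)$. There are $c,C>0$, depending only on $(K,C_0,\epsilon)$, such that the error*
$$\mathcal E=\|\Sigma_u^{-1/2}(\tilde B-B)\Sigma_z^{1/2}\|$$
*satisfies the following with probability at least $1-\epsilon$.*

*(i) If $r\ge1$ and $\tau\le c\rho_0\kappa_0$, then $\mathcal E\le C\tau/(\rho_0\kappa_0)$.*

*(ii) If $\Sigma_f(1),\dots,\Sigma_f(K)$ are symmetric and $\tau\le c\kappa_0$, then $\mathcal E\le C\tau/\kappa_0^3$.*

**Remark 2.** The order $\tau=\sqrt{(p+m)/T}$ is that of least squares without endogeneity. No bound is placed on $\|L_1\|$ or on the condition number of $\Sigma_u$, and $r$ may be proportional to $p$. Part (ii) covers a single factor, mutually uncorrelated factors, and time-reversible factors. It needs no eigenvalue gap, so it applies even when the factors are too weak to be counted.

Let $\mathcal P$ be the class of models satisfying Assumptions 2–5 with given $(p,m,r,\alpha,\beta,\kappa)$. Define
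$$\omega=\frac{m}{T\kappa^2}+\frac{mp}{T^2\kappa^4\beta^2},\qquad \psi=\frac{mp}{T}+r\alpha\min(1,\omega).$$
The following theorem shows that $\psi$ is the minimax rate.

**Theorem 3.** *(i) There is a $C_1$, depending only on $(K,C_0)$, with the following property. For every $\epsilon\in(0,1)$ there are $c,C>0$, depending only on $(K,C_0,\epsilon)$, such that $m\le cT$ implies*
$$\sup_{\mathcal P}P\big(\|\hat B-B\|_F^2>C\psi\big)\le\epsilon .$$
*(ii) If $\max(m,r)\le p/2$, there is a $c>0$, depending only on $C_0$, such that every estimator $\check B$ satisfies*
$$\sup_{\mathcal P}P\big(\|\check B-B\|_F^2\ge c\psi\big)\ge1/10 .$$

**Remark 3.** (i) The estimator does not use $r$, $\alpha$, $\beta$ or $\kappa$. The second term of $\omega$ has the form familiar from many weak instruments (Chao and Swanson, 2005), with $p/\beta^2$ as their effective number. Here the instruments are unobserved and must be separated from the factors.

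(ii) For fixed $m,r,\kappa$, with $\alpha\asymp p^{1-\delta_1}$ and $\beta\asymp p^{1-\delta_2}$, the minimax rate for $p^{-1}\|\hat B-B\|_F^2$ is
$$\frac1T+p^{-\delta_1}\min\Big(1,\frac{p^{2\delta_2-1}}{T^2}\Big).$$
The first term is the rate of Gao and Tsay (2024) under exogeneity and of Chang et al. (2015) with strong external instruments. The second dominates exactly when $p^{\delta_1}\ll T\ll p^{2\delta_2-\delta_1-1}$. This range is empty if and only if $\delta_2\le\delta_1+1/2$. For strong factors ($\delta_1=0$), uniform consistency is possible if and only if $T\to\infty$ and $T\gg p^{\delta_2-1/2}$.

## 4 Numerical Illustrations

Both examples are population calculations.

**Example 1.** Geiger et al. (2015) consider $z_t=y_{t-1}$, $\Sigma_e=I_2$, and one AR(1) factor with coefficient $0.9$ and loading $(0.5,0.8)'$. The true coefficient and the least squares limit that they report are
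$$B=\begin{pmatrix}0.9&0\\0.1&0.1\end{pmatrix},\qquad \Pi\approx\begin{pmatrix}0.89&0.35\\0.08&0.65\end{pmatrix}.$$
Least squares thus finds an effect of the second series on the first where there is none. The white residual combination is $w'u_t$ with $w=(0.8,-0.5)'$. Equation (2.4) at lags 1 and 2 reads
$$\begin{pmatrix}0.72&0.648\\0.03&0.075\end{pmatrix}=B\begin{pmatrix}0.8&0.72\\-0.5&0.03\end{pmatrix}.$$
The last matrix has determinant $0.384$, so $B$ is recovered exactly. Any nonsingular mixture of $p/2$ independent copies of this system satisfies the assumptions of Theorem 2(ii) with $r=p/2$, $K=2$, and $C_0,\kappa_0$ free of $p$.

**Example 2.** Some condition on the factors is needed. Let $a_t,b_t,c_t,d_t$ be independent standard Gaussian white noises, and let
$$y_t=(a_t,\ b_t,\ a_{t-1}+c_t)',\qquad z_t=a_{t-1}+b_{t-1}+d_t .$$
Then (2.1)–(2.2) hold with $B=0$ and $e_t=(0,b_t,0)'$. They also hold with $B=(0,0,1)'$ and $e_t=(a_t,0,0)'$. Both versions have $r=2$ and $\kappa_0=3^{-1/2}$. In each, one factor is unpredictable but leads the other, so Assumption 1 fails.

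## 5 Concluding Remarks

In a regression with dynamic factors and white noise, feedback from the noise to the regressors identifies the coefficients under endogeneity. The strength of that noise, relative to the factors, determines the cost in accuracy.

Theorem 1 is distribution free. Theorems 2 and 3 are proved for Gaussian data, and normality enters their upper bounds only through Lemmas 1 and 2. We allow $m$ to be a small multiple of $T$ and do not exploit sparsity. The optimal rate for sparse $B$ with $m\gg T$ remains open.

## Appendix: Proofs

Below, $c$ and $C$ are positive constants that depend at most on $(K,C_0,\epsilon)$, and $O(\cdot)$ refers to the operator norm.

**Proof of Theorem 1.** Let $\mathcal N$ be the set of $w$ for which $w'u_t$ is uncorrelated with $\mathcal H_t$. Both $\Pi$ and $\mathcal N$ are determined by the autocovariances. By (2.2), $e_t$ is uncorrelated with $\mathcal H_t$, so $\mathcal M(U_1)\subset\mathcal N$ in every representation.

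We claim that $\mathcal N=\mathcal M(U_1)$ under the hypothesis of (i) or (iii). Let $w\in\mathcal N$. Under (iii), $w'L_1h_t$ is uncorrelated with $\mathcal H_t$, so $L_1'w=0$. Under (i), $U_1'e_{t-j}=U_1'u_{t-j}$ is a linear function of $\mathcal H_t$. Since $u_t=\eta_t-\Delta z_t$,
$$0=\mathrm{Cov}(w'u_t,U_1'e_{t-j})=-w'\Delta F_jU_1,\qquad j\ge1.$$
Hence $w'\Delta=0$ and $w'u_t=w'\eta_t$. Then $w'L_1f_t$ is uncorrelated with $\mathcal H_t$, and again $L_1'w=0$.

The orthogonal complement of a rival's loading space has dimension at least $p-r$ and lies in $\mathcal N$. By the claim, the rival has the same loading space. By (2.3), its coefficient matrix is $B+L_1\Theta$ for some $\Theta$. Both coefficient matrices satisfy (2.4), so $\Theta\mathcal F=0$. This proves (i) and one inclusion in (iii).

Conversely, let $\Theta\mathcal F=0$. Let $e_t^*$ be the linear projection of $e_t$ on $U_1'e_t$. Since $U_1'(e_t-e_t^*)=0$, we can write $e_t-e_t^*=L_1d_t$, where $d_t$ is a linear function of $e_t$ uncorrelated with every $e_s^*$. Put
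$$B^*=B+L_1\Theta,\qquad f_t^*=f_t+d_t-\Theta z_t .$$
Then $y_t=B^*z_t+L_1f_t^*+e_t^*$. Conditions (2.2) hold because $\Theta z_t$ is uncorrelated with every $e_s^*$.

Assumption 1 holds for $f_t^*$ at $\Theta=0$, because $d_t$ is uncorrelated with $\mathcal H_t$. It says that the covariance of $f_t^*$ with some finite subset of $\mathcal H_t$ has full row rank, so it persists for small $\Theta$. This proves (ii).

Under (iii) it holds for every $\Theta$. Indeed, if $a'f_t^*$ is uncorrelated with $\mathcal H_t$, it equals its own residual on $z_t$, which is $a'(h_t+d_t)$. Hence $a=0$. $\Box$

**Proof of Corollary 1.** Let $\Phi$ be the companion matrix and $J=(I_p,0,\dots,0)'$. Stability gives $z_t=\sum_{j\ge1}\Phi^{j-1}J\eta_{t-j}$, so $F_jU_1=\Phi^{j-1}J\Sigma_eU_1$. By the criterion of Hautus (1969), $\mathcal F$ has full row rank if and only if no left eigenvector of $\Phi$ annihilates $J\Sigma_eU_1$. The first blocks of the left eigenvectors for $\lambda$ are exactly the nonzero solutions of $w'(\lambda^qI-\sum_j\lambda^{q-j}\Phi_j)=0$. This gives (3.1).

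Rank deficiency of $\mathcal F$ is a polynomial condition on $B$, so it remains to find one $B$ satisfying (3.1). Since $U_1'\Sigma_eU_1=U_1'\Sigma_uU_1$ is nonsingular, there is a basis $b_1,\dots,b_p$ with $b_1\in\mathcal M(\Sigma_eU_1)$. Let $\Phi_qb_i=b_{i+1}$, with $b_{p+1}=0$, and let the other $\Phi_j$ vanish. If $w'b_1=0$ and $w'\Phi_q=\lambda^qw'$, induction gives $w'b_i=0$ for all $i$. $\Box$

**Lemma 1.** *Let Assumption 2 hold. Let $a_t,b_t$ be fixed linear functions of $(\xi_{t-K},\dots,\xi_{t+K})$, and let $\mathcal Z=\langle a_t,b_t\rangle-Ea_tb_t'$ be based on $n$ consecutive dates. If $\|\Sigma_b\|\le1$, $\mathrm{tr}\,\Sigma_b\le n$ and $1\le k\le n$, then*
$$(E\|\mathcal Z\|^k)^{2/k}\le \frac Cn\big\{\mathrm{tr}\,\Sigma_a+\|\Sigma_a\|(\mathrm{tr}\,\Sigma_b+k)\big\},\qquad E\|\mathcal Z\|_F^2\le \frac Cn\,\mathrm{tr}\,\Sigma_a\,\mathrm{tr}\,\Sigma_b,$$
*where $C$ depends only on $(K,C_0)$.*

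**Proof.** Let $X,Y$ have rows $a_t',b_t'$, and let $(\tilde X,\tilde Y)$ be an independent copy. By Jensen's inequality, the moments of any norm of $n\mathcal Z$ are at most those of $X'Y-\tilde X'\tilde Y$. Rotating the two Gaussian copies by $45^\circ$ shows that this matrix has the law of $X'\tilde Y+\tilde X'Y$. It therefore suffices to bound $X'\tilde Y$.

The correlations in Assumption 2 are summable, so
$$\mathrm{Var}\Big(\sum_tv_t'a_t\Big)\le C\sum_tv_t'\Sigma_av_t$$
for all vectors $v_t$, and likewise for $b_t$. We can thus add independent centered Gaussian matrices to $X$ and $\tilde Y$ to give them independent rows with covariances $C\Sigma_a$ and $C\Sigma_b$. By Jensen's inequality again, it suffices to bound $\Sigma_a^{1/2}Z_1'Z_2\Sigma_b^{1/2}$ for independent standard Gaussian matrices $Z_1,Z_2$.

The expected squared Frobenius norm of this matrix is $n\,\mathrm{tr}\,\Sigma_a\,\mathrm{tr}\,\Sigma_b$. For the operator norm, Chevet's inequality (Halko et al., 2011, Proposition 10.1) and Gaussian concentration give, for fixed $H_1,H_2$,
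$$(E\|H_1ZH_2\|^k)^{1/k}\le\|H_1\|_F\|H_2\|+\|H_1\|\|H_2\|_F+C\sqrt k\,\|H_1\|\|H_2\| .$$
Apply this conditionally on $H_2=Z_2\Sigma_b^{1/2}$. The $L^k$ norms of $\|H_2\|$ and $\|H_2\|_F$ are at most $C\sqrt n$ and $(n\,\mathrm{tr}\,\Sigma_b)^{1/2}+C\sqrt k$, which gives the result. $\Box$

We use Lemma 1 after rescaling $b_t$ by a constant where necessary.

**Proof of Theorem 2.** Nonsingular transformations of $y_t$ and of $z_t$ only rotate the standardized series. Hence (2.5) is equivariant, and we may take $\Sigma_u=I$ and $\Sigma_z=I$. Then $\Sigma_\eta=I+\Delta\Delta'$, so $\|\Delta\|^2\le C_0$.

Apply Lemma 1 to the stacked lags of $(u_t,z_t)$, and use Markov's inequality. With probability at least $1-\epsilon$, all their sample second moments are within $C\tau$ of the expectations. Since $\tau$ is small, $\hat\Pi$, $\hat\Sigma_u^{\pm1/2}$, $\hat\Sigma_z^{-1/2}$, $\hat S_j$, $\hat R_j$ and $\hat G$ are then within $C\tau$ of their population values. We work on this event.

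Let $P$ project onto $\mathcal M(U_1)$, and put $H_j=E\eta_tu_{t-j}'=S_j+\Delta R_j$. By (2.2),
$$G'P=0,\qquad H_jP=0,\qquad \sigma_m([R_jP])=\kappa_0 .$$
In particular $r<p$, since $\kappa_0>0$. Suppose that for some $\lambda\ge1$,
$$\|H_jw\|\le\lambda\|G'w\|\quad\text{for all }w\text{ and }1\le j\le K. \tag{A.1}$$
Then, for every $k$,
$$\|(\hat S_j+\Delta\hat R_j)\hat P_k\|\le\lambda\|G'\hat P_k\|+C\tau\le C\lambda\{\sigma_{k+1}(\hat G)+\tau\}.$$
Whenever $q_k<\infty$, it follows that $\|[\hat S_j\hat P_k][\hat R_j\hat P_k]^++\Delta\|\le C\lambda q_k$. As $B=\Pi-\Delta$,
$$\mathcal E\le C\tau+C\lambda\min_kq_k. \tag{A.2}$$

Next, $\sigma_k(\hat G)\|(I-\hat P_k)P\|\le\|\hat G'P\|\le C\tau$ for $k\ge1$. Multiplying each block by $P$ on the right cannot increase singular values. Therefore, with $\sigma_0(\hat G)=\infty$,
$$\sigma_m([\hat R_j\hat P_k])\ge\sigma_m([\hat R_j\hat P_kP])\ge\kappa_0-C\tau-C\tau/\sigma_k(\hat G). \tag{A.3}$$

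(i) Here $\|G'w\|\ge\rho_0\|(I-P)w\|$, so (A.1) holds with $\lambda=C/\rho_0$. Also $\sigma_r(\hat G)\ge\rho_0/2$ and $\sigma_{r+1}(\hat G)\le C\tau$. By (A.3), $q_r\le C\tau/\kappa_0$, and (A.2) gives the bound.

(ii) Let $g=\|G'w\|$. From $w'S_jP=-w'\Delta R_jP$ we obtain $\|\Delta'w\|\le g/\kappa_0$. Hence
$$w'\Sigma_\eta(j)=w'S_j+w'E(u_tz_{t-j}')\Delta'+w'\Delta E(z_t\eta_{t-j}')$$
has norm at most $Cg/\kappa_0$. The matrix $\Sigma_\eta(j)=L_1\Sigma_f(j)L_1'$ is symmetric, and
$$H_jw=\Sigma_\eta(j)w-E(\eta_tz_{t-j}')\Delta'w .$$
Thus (A.1) holds with $\lambda=C/\kappa_0$.

Let $k$ be the number of singular values of $\hat G$ above $C'\tau/\kappa_0$, for a large constant $C'$. Then $k\le r$, and the right side of (A.3) is at least $\kappa_0/2$. So $q_k\le C\tau/\kappa_0^2$, and (A.2) completes the proof. $\Box$

**Lemma 2.** *Let Assumption 2 hold and $m+r\le CT$. The law of $\xi_t$ on the three blocks is within $CTe^{-cT}$, in total variation, of the product of its three marginals.*

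**Proof.** Each $e_t$ is uncorrelated with all earlier variables. So a block and the blocks before it have at most $(m+r)T$ nonzero canonical correlations $\varrho_i$, each at most $Ce^{-cT}$. The Kullback–Leibler divergence of their joint law from the product is $-\frac12\sum_i\log(1-\varrho_i^2)$. Apply Pinsker's inequality to Blocks 2 and 3 in turn. $\Box$

**Proof of Theorem 3(i).** The condition $m\le cT$ makes $T$ large and $\nu=\sqrt{m/T}$ small. By Lemma 2 we may treat the blocks as independent, at a cost of $\epsilon/4$. We use one event in each block, with conditional probability at least $1-\epsilon/4$. Note that $\Sigma_e\preceq\Sigma_u\preceq\Sigma_\eta$, $\Sigma_h\preceq I$, $\|\Gamma\|\le C$ and $\mathrm{tr}\,\Sigma_u\le2C_0p$.

*Block 1.* The covariance matrix of $W_\ell u_t$ has norm at most 1 and trace at most $2C_0T/C_1$. Apply Lemma 1 to the stacked lags of $(W_\ell u_t,z_t)$ with $k=T/C_1$. With probability at least $1-e^{-T/C_1}$,
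$$\|W_\ell\{\hat\Sigma_u(j)-\Sigma_u(j)\}W_\ell\|\le C(C_1^{-1/2}+\nu),\qquad 0\le j\le K,$$
where $C$ depends only on $(K,C_0)$.

For $C_1$ large and $c$ small, the singular values of $\hat WW_\ell^{-1}$ therefore lie in $[2^{-1/2},2^{1/2}]$. Moreover, $[\hat W\hat\Sigma_u(j)\hat W]$ is within $1/(8C_0)$ of $[\hat W\Sigma_u(j)\hat W]$. The latter matrix has rank at most $r$. If $\alpha\ge\ell$, then $W_\ell W_\alpha^{-1}\succeq I$, so its $r$th singular value is at least $1/(2C_0)$.

Thus $\hat r\le r$, with equality if $\alpha\ge\ell$. Writing $\Omega=\sum_j\hat U'\Sigma_u(j)\hat V_j$, we also have
$$\hat U'\Sigma_u\hat U\preceq2I,\qquad \sum_j\hat V_j'\Sigma_u\hat V_j\preceq2I,\qquad \sigma_{\hat r}(\Omega)\ge\frac1{8C_0}. \tag{A.4}$$
Since $\Sigma_\eta\preceq C_0\Sigma_u$, it follows that $\|\hat U'L_1\|\le C$ and that $D=\hat U'\Delta$ has $\|D\|\le2C_0$. If $\hat r=0$, these matrices are absent.

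*Block 2.* Let $\pi_t=\sum_j\hat V_j'u_{t-j}$ and $x_t=(z_{t-K}',\dots,z_{t+K}',\pi_t')'$. This vector has dimension at most $Cm$, and $\|\Sigma_x\|\le C$. Put
$$N=\langle e_t,x_t\rangle-Ee_tx_t' .$$
Let $P_*$ project onto the span of the columns of $L_1,F_1',\dots,F_K'$, which has dimension at most $Cm$. By Lemma 1 and Markov's inequality, we may assume that
$$\|N\|_F^2\le\frac{Cmp}T,\quad \|\hat U'N\|\le C\nu,\quad \|P_*N\|\le C\sqrt\beta\,\nu,\quad \|\Sigma_e^{1/2}N\|^2\le\frac{C(p+m\beta^2)}T. \tag{A.5}$$
We may also assume that the sample cross moments of $x_t$ with $x_t$, $h_t$, $\hat U'u_t$ and $\hat V_j'u_t$ are within $C\nu$ of their expectations, and that
$$\|\hat\Pi-\Pi\|_F^2\le Cmp/T,\qquad \|\hat U'(\hat\Pi-\Pi)\|+\sum_j\|\hat V_j'(\hat\Pi-\Pi)\|\le C\nu. \tag{A.6}$$

Let $\hat\pi_t=\pi_t-\sum_j\hat V_j'(\hat\Pi-\Pi)z_{t-j}$, so that $\hat A_0=\langle\hat u_t,\hat\pi_t\rangle$. Write the least squares residuals of $\hat\pi_t$ and of $z_{t+j}$ on $z_t$ as $\Lambda_0'x_t$ and $\Lambda_j'x_t$. Then $\|\Lambda_j\|\le C$ and $\hat A_j=\langle u_t,x_t\rangle\Lambda_j$ for $0\le j\le K$.

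By (2.2), $E(e_tx_t')\Lambda_0=0$ and $E(e_tx_t')\Lambda_j=F_j'$ for $j\ge1$. With $Q_j=\langle h_t,x_t\rangle\Lambda_j$, we obtain
$$\hat A_0=L_1Q_0+N\Lambda_0,\qquad \hat A_j=F_j'+L_1Q_j+N\Lambda_j\ \ (j\ge1), \tag{A.7}$$
where all $\|Q_j\|\le C$. Since $Eu_tz_t'=0$, the moment bounds and (A.6) give $\hat U'\hat A_0=\Omega+O(\nu)$. Hence
$$\|(\hat U'\hat A_0)^{-1}\|\le C,\qquad \|\hat A_0\|_F^2\le C(r\alpha+mp/T). \tag{A.8}$$

Because $\|\hat D\|\le2C_0$ and $\|\Delta\|_F^2\le Cr\alpha$, we already have $\|\hat B-B\|_F^2\le C(r\alpha+mp/T)$. This proves the claim if $\alpha<\ell$, since then $r\alpha\le Cmp/T$. It also proves the claim if $\omega$ exceeds any fixed constant.

From now on, assume that $\alpha\ge\ell$ and that $\omega$ is below a sufficiently small constant. Then $\hat r=r$ and $\hat U'L_1Q_0=\Omega+O(\nu)$. Both factors on the left are bounded, so
$$\|Q_0^{-1}\|+\|(\hat U'L_1)^{-1}\|\le C. \tag{A.9}$$

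*The reduced model.* Given Blocks 1 and 2, the series $V'y_t$ follows (2.1)–(2.2) with coefficient $V'B$ and $r$ factors, and it inherits Assumption 2. Let $\rho_V$ and $\kappa_V$ be its values of $\rho_0$ and $\kappa_0$. The columns of $\hat U$ and $\hat V_j$ lie in $\mathcal M(V)$, so (A.4) gives $\rho_V\ge\sigma_r(\Omega)/2\ge c$. The main point is to show that
$$\nu^2/\kappa_V^2\le C\omega. \tag{A.10}$$

By the definition of $\kappa_V$, there is a unit vector $v$ such that
$$|v'F_jw|\le C\kappa_V\|\Sigma_e^{1/2}w\|$$
for all $j\le K$ and all $w\in\mathcal M(V)$ with $L_1'w=0$. By Assumption 5, we can fix a $j$ with $\|v'F_jU_1\|\ge c\kappa\sqrt\beta$.

By the Hahn–Banach theorem, the restriction of $w\mapsto v'F_jw$ to these $w$ extends to $\mathcal M(V)$ with the same bound. The extension differs from $v'F_jw$ by a linear function of $L_1'w$. Hence, for some $\theta\in R^r$, the vector $d=F_j'v-L_1\theta$ satisfies
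$$|d'w|\le C\kappa_V\|\Sigma_e^{1/2}w\|\quad\text{for all }w\in\mathcal M(V). \tag{A.11}$$
Also $\|d\|\ge\|U_1'd\|\ge c\kappa\sqrt\beta$.

Taking $w\in\mathcal M(\hat U)$ in (A.11) gives $\|\hat U'd\|\le C$. The Cauchy–Schwarz inequality gives $\|\hat U'F_j'v\|\le C$. By (A.9), $\|\theta\|\le C$. Now take
$$w=\hat A_jv-\hat A_0Q_0^{-1}(Q_jv+\theta)\in\mathcal M(V).$$
By (A.7), $w=d+Nb$ with $\|b\|\le C$. Since $P_*d=d$ and $\nu/\kappa\le\sqrt\omega$ is small, (A.5) yields
$$d'w\ge\|d\|^2-C\sqrt\beta\,\nu\|d\|\ge\tfrac12\|d\|^2,\qquad \|\Sigma_e^{1/2}w\|\le C\big(\sqrt\beta\,\|d\|+\sqrt{p/T}\big).$$
Substituting in (A.11) shows that $\kappa_V>0$ and
$$\frac1{\kappa_V}\le C\Big(\frac{\sqrt\beta}{\|d\|}+\frac{\sqrt{p/T}}{\|d\|^2}\Big)\le C\Big(\frac1\kappa+\frac{\sqrt{p/T}}{\kappa^2\beta}\Big),$$
which is (A.10).

*Block 3.* The matrix $V$ has at most $Cm$ columns. By (A.10), Theorem 2(i) applies to the reduced model. Together with (A.4) it gives $\|\hat U'(V\tilde B_V-B)\|\le C\sqrt\omega$. Since $\|D\|\le2C_0$, capping the singular values at most doubles the distance to $D$. By (A.6), $\|\hat D-D\|\le C\sqrt\omega$.

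Let $\hat O=\hat A_0(\hat U'\hat A_0)^{-1}\hat U'$. From $(I-\hat O)\hat A_0=0$ and (A.7), we have $(I-\hat O)L_1=-(I-\hat O)N\Lambda_0Q_0^{-1}$. Therefore
$$\hat B-B=(\hat\Pi-\Pi)-(I-\hat O)N\Lambda_0Q_0^{-1}\Gamma-\hat A_0(\hat U'\hat A_0)^{-1}(\hat D-D).$$
By (A.5), (A.6), (A.8) and (A.9),
$$\|\hat B-B\|_F^2\le Cmp/T+C\|\hat A_0\|_F^2(\nu^2+\omega)\le C(mp/T+r\alpha\omega).\qquad\Box$$

**Proof of Theorem 3(ii).** Let $z_t,\chi_t\in R^m$, $\zeta_t,\vartheta_t\in R^r$ and $\varepsilon_t\in R^{p-r}$ be independent standard Gaussian white noises. Put $\varphi=\kappa^2\beta$. For matrices $\Theta,B_2,M$ and a scalar $s$, define
$$y_t=\begin{pmatrix}\sqrt\alpha\,v_t\\ B_2z_t+Mg_t+\varepsilon_t\end{pmatrix},\qquad v_t=\zeta_t+\vartheta_t+\vartheta_{t-1},\qquad g_t=z_{t+1}+\Theta'\zeta_{t+1}+s\chi_t .$$
This is model (2.1) with
$$B=\begin{pmatrix}\sqrt\alpha\,\Theta\\B_2\end{pmatrix},\qquad L_1f_t=\begin{pmatrix}\sqrt\alpha\,(v_t-\Theta z_t)\\0\end{pmatrix},\qquad e_t=\begin{pmatrix}0\\Mg_t+\varepsilon_t\end{pmatrix}.$$
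The only condition in (2.2) that needs checking is $\mathrm{Cov}(v_{t+1}-\Theta z_{t+1},g_t)=\Theta-\Theta=0$.

The model belongs to $\mathcal P$ whenever
$$\|\Theta\|\le1,\qquad 0\le s\le1/\kappa,\qquad \tfrac14\varphi I\preceq M'M\preceq4\varphi I. \tag{A.12}$$
Indeed, $\xi_t$ is 2-dependent, $\Sigma_\eta\preceq\frac43\Sigma_u$ and $\|L_1\|^2\le4\alpha$. The matrix $\Sigma_u$ is block diagonal, and the leading block of $W_\alpha\Sigma_u(1)W_\alpha$ is $I_r/4$. At most $m$ eigenvalues of $\Sigma_e$ exceed 1, and none exceeds $13\beta$. Finally, $F_1=[0,M']$.

We use three priors. In each, one matrix has independent entries $\pm b$ with equal probabilities. We bound the Kullback–Leibler divergence between sign patterns that differ in one entry. Revealing latent variables can only increase it.

(a) Fix $\Theta=0$, $s=1/\kappa$ and $M'M=\varphi I$. Put the signs in $B_2$, with $b^2=c/T$. After revealing $(z,v,g)$, the divergence is $2Tb^2$.

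(b) Fix $B_2=0$, $s=1/\kappa$ and $M'M=\varphi I$. Put the signs in $\Theta$, with $b^2=c\min\{1/m,\,1/(T\kappa^2)\}$. The data are a fixed function of $(z,\zeta,\vartheta,\varepsilon,g)$, and only the conditional mean of $g$ depends on $\Theta$. The divergence is at most $2T\kappa^2b^2$.

(c) Suppose $p\ge200m$. Fix $B_2=0$ and $s=0$. Put the signs in $\Theta$, with $b^2=c\min\{1/m,\,p/(T\varphi)^2\}$. Give $M$ independent $N(0,\varphi/(p-r))$ entries and integrate it out.

Let $X$ be the $T\times m$ matrix with rows $g_t'$. Given $(z,\zeta,\vartheta)$, the last $p-r$ series are independent with law $N(0,I_T+\varphi XX'/(p-r))$. For covariance matrices $\Sigma_1,\Sigma_2\succeq I$, the two divergences between the centered normal laws sum to
$$\tfrac12\|\Sigma_1^{-1/2}(\Sigma_1-\Sigma_2)\Sigma_2^{-1/2}\|_F^2\le\tfrac12\|\Sigma_1-\Sigma_2\|_F^2 .$$
Changing one sign changes one column of $X$, from $x$ to $\tilde x$. Both columns are $N(0,(1+rb^2)I_T)$, and $x-\tilde x$ is $N(0,4b^2I_T)$. The divergence is therefore at most
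$$\frac{\varphi^2}{2(p-r)}E\big\{\|x-\tilde x\|^2(\|x\|+\|\tilde x\|)^2\big\}\le\frac{C\varphi^2T^2b^2}{p}.$$

For small $c$, all three divergences are at most $1/2$, so the total variation distances are at most $1/2$. By Assouad's argument (Tsybakov, 2009), the signs read off from $\check B$ have an expected error fraction of at least $1/4$. The error fraction is thus at least $1/8$ with probability at least $1/7$.

Each prior gives (A.12) probability at least $0.98$. This follows from two standard bounds (Vershynin, 2018). First, $E\|\Theta\|\le Cb(\sqrt r+\sqrt m)$. Second, the singular values of a standard Gaussian $(p-r)\times m$ matrix lie within $\sqrt m+4$ of $\sqrt{p-r}$ with probability at least $1-2e^{-8}$.

A wrong sign costs at least $b^2$ in (a) and $\alpha b^2$ in (b) and (c). Since $1/7-0.02>1/10$, the lower bound holds with $\psi$ replaced, respectively, by
$$\frac{mp}T,\qquad r\alpha\min\Big(1,\frac m{T\kappa^2}\Big),\qquad r\alpha\min\Big(1,\frac{mp}{T^2\kappa^4\beta^2}\Big).$$
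If $p<200m$, the third quantity is at most 200 times the second, so (c) is not needed. The sum of the three is at least $\psi$, which completes the proof. $\Box$
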